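# The Entropy Gain of Multidimensional Filters with Small Random Tap Errors and Some of Its Implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a causal filter with unit leading tap, the Jacobian on a finite window predicts no entropy gain, while Shannon's formula may predict a positive one. In one dimension, Derpich, Müller and Østergaard traced the difference to small disturbances. We treat causal finite-impulse-response filters on $\mathbb Z^d$ whose taps span $\mathbb R^d$. The window is a dilated Lipschitz domain $n\Omega$, and a vanishing disturbance of amplitude $e^{n\ell+o(n)}$ acts on a regular region $nK$. For every stationary input with finite variance and finite entropy rate, the gain divided by $n^d$ is asymptotically at most
$$\inf\Big\{\int_\Omega R(\nabla\phi):\ \phi\le0\text{ on }\Omega,\ \phi\ge\ell\text{ on }K\Big\},$$
where $R$ is the Ronkin function of the filter. The gain converges in mean to this value if the leading tap carries independent uniform errors whose size tends to zero, but not exponentially fast. Shannon's formula and the Jacobian formula are the two extreme cases. Under the same errors we obtain the gain of a partly random initial state, the limit law of the exponentially small singular values, and the largest gain of a disturbance of given dimension. For a class of first-order planar filters on rectangles, these three results hold without tap errors. An example shows that the errors cannot be dropped in general. We give applications to rate-distortion theory and networked control.

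## I. Introduction

Shannon's formula [1, Theorem 14] states that a linear time-invariant filter raises the differential entropy rate of its input by the average of its log-magnitude response. For a filter $G(z)=\sum_kg_kz^{-k}$ acting on fields over $\mathbb Z^d$, this average is the value at $\mu=0$ of the *Ronkin function*
$$R(\mu)\triangleq\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\log|G(e^{\mu+j\omega})|\,d\omega,\qquad\mu\in\mathbb R^d.\tag{1}$$
A computation on a finite window gives a different answer. If $G$ is causal, has $g_0=1$ and starts at rest, then its matrix is unit triangular and the gain is zero. Zero is also the minimum of $R$.

For $d=1$, Derpich, Müller and Østergaard [2] explained this discrepancy, building on [3]–[5]. Each zero $\rho_i$ outside the unit circle produces one exponentially small singular value. For inputs that they call entropy balanced, a disturbance of dimension $\kappa$ yields a gain of at most the sum of the $\kappa$ largest $\log^+|\rho_i|$. A random initial state yields all of $R(0)$.

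Images, sensor arrays and spatially distributed plants require $d\ge2$, where this description is unavailable. The zeros form a hypersurface, and $G$ need not factor. The number of small singular values grows with the window, and their sizes depend on its shape. Three questions arise. How much gain does a given disturbance produce? Where must it act for Shannon's formula to hold? How many dimensions must it have?

The first part of this paper answers these questions with one variational problem. For a window $n\Omega$ and a disturbance of amplitude about $e^{n\ell(x/n)}$ on $nK$, put
$$\mathcal V(K,\ell)\triangleq\inf\Big\{\int_\Omega R(\nabla\phi)\,d\xi:\ \phi\text{ Lipschitz},\ \phi\le0\text{ on }\Omega,\ \phi\ge\ell\text{ on }K\cap\Omega\Big\}.\tag{2}$$
If $K$ is empty, the slope of $\phi$ is free and $\mathcal V=|\Omega|\min R=0$. If $K=\Omega$ and $\ell=0$, then $\phi=0$ and $\mathcal V$ is Shannon's value $|\Omega|R(0)$.

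Under the assumptions of Section II, Section IV shows that (2) bounds the normalized gain, and that it is the limit when the filter is implemented with small random tap errors. These errors may be as small as $e^{-\sqrt n}$, and they produce no gain on their own. Section V treats a random initial state. Section VI removes the errors for a class of planar filters. For other error-free filters we prove only the upper bound, which can be strict (Section III). The second part, Section VII, gives applications.

Functionals like (2) are known from planar dimer models. Cohn, Kenyon and Propp [6] proved a variational principle for domino tilings, and Kenyon, Okounkov and Sheffield [7] identified the surface tension with the Legendre dual of a Ronkin function. Those results concern determinants whose terms all have the same sign. Wang, Song and Wang [8] proposed $\min R$ as the growth rate of multidimensional Toeplitz determinants. Bounding determinants from above by exponential conjugation is an established method; see Melin and Sjöstrand [9]. Small *dense* random perturbations of banded Toeplitz matrices produce the value $R(0)$ by themselves [10], unlike the causal errors used here.

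The main difficulty is the lower bound, because for a general filter the terms of a determinant can cancel. We overcome it with an inequality for minors (Lemma 3). Its proof adapts the stable-polynomial method of Gurvits [11], as developed by Anari and Oveis Gharan [12] and by Straszak and Vishnoi [13]. The longer proofs are in the appendix.

### A. Notation

Logarithms are natural, and $H$ is the binary entropy function. We write $s_i(\mathbf F)$ for the $i$-th largest singular value of $\mathbf F$, and $\mathbf F_{A,B}$ for its submatrix with rows $A$ and columns $B$. For a set $A$ of sites, $w(A)\triangleq\sum_{x\in A}w_x$ and $\sigma_A\triangleq\prod_{x\in A}\sigma_x$. The positive constants $c,C$ do not depend on $n$.

## II. Problem Definition and Assumptions

Let $\Omega\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, with outer normal $\nu$. The window is $\Lambda_n\triangleq n\Omega\cap\mathbb Z^d$, and $N\triangleq|\Lambda_n|$.

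**Assumption 1.** The taps $g_k$ are real, $g_0=1$, and their support $\mathcal S\subset\mathbb Z^d$ is finite and spans $\mathbb R^d$. The filter is causal: some $\nu_0\in\mathbb Z^d$ satisfies $k\cdot\nu_0>0$ for all nonzero $k\in\mathcal S$.

The implemented filter is the $N\times N$ matrix $\mathbf M_n$ with entry $g_k+e_{x,k}$ at $(x,x-k)$ for $k\in\mathcal S$, and zeros elsewhere. The tap errors always satisfy $|e_{x,k}|\le\epsilon_n\to0$. When they all vanish we write $\mathbf G_n$. The output and the normalized entropy gain are
$$\mathbf y=\mathbf M_n\mathbf u+\mathbf E_n\mathbf s,\qquad\mathcal G_n\triangleq n^{-d}\big(h(\mathbf y)-h(\mathbf u)\big),$$
where $\mathbf E_n$ describes how the disturbance enters. Entropies are computed with the tap errors held fixed.

**Assumption 2.** The vectors $\mathbf u$ and $\mathbf s$ are restrictions of two independent stationary real fields, each with finite variance and finite differential entropy rate. The first is restricted to $\Lambda_n$. The second is restricted to a cube of side $O(n)$ containing all sites involved.

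Assumptions 1 and 2 hold throughout. The next one is imposed only where stated.

**Assumption 3.** The errors $e_{x,0}$ are i.i.d. uniform on $[-\epsilon_n,\epsilon_n]$ and independent of the other errors, and $\log(1/\epsilon_n)=o(n)$.

**Definition 1.** A compact set $K\subset\mathbb R^d$ with boundary of measure zero is *regular* if there are $C^1$ diffeomorphisms $\Phi_i$ of $\mathbb R^d$, tending to the identity in $C^1$ on compact sets, such that
$$\Phi_i(\Omega)\subset\operatorname{int}(\Omega\cup K),\qquad\Phi_i(K\cap\Omega)\subset\operatorname{int}K.$$

The following sets are regular.

- $K=\Omega$, or a finite union of disjoint closed Lipschitz domains in $\operatorname{int}\Omega$. Flow along an inward vector field.
- A convex body inside a convex $\Omega$. Contract towards an interior point of $K$.
- A box standing outside a box $\Omega$, with its base contained in a face of $\Omega$. Contract by $1-1/i$ towards the centre of the base. Then shear by $1/i^2$, outwards over the contracted base and inwards off the original one.

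We use two known facts [14]. The function $R$ is convex and Lipschitz, and $R(\mu)\ge\log|g_k|-k\cdot\mu$ for every vertex $k$ of the convex hull of $\mathcal S$. Since $0$ is a vertex and the hull has an interior point $b_0$,
$$R\ge0,\qquad R(\mu)+b_0\cdot\mu\ge c|\mu|-C.\tag{3}$$
Conjugation by $\operatorname{diag}(e^{r\nu_0\cdot x})$, with $r$ large, brings $\mathbf M_n$ within distance $1/2$ of the identity. Hence there is a constant $T$ such that, for large $n$,
$$\|\mathbf M_n^{-1}\|\le e^{(T-1)n}.\tag{4}$$

## III. Geometric Interpretation

### A. An Illustrative Example

Consider a uniform noise floor $\mathbf E_n=e^{-nt}\mathbf I$ with $t>0$, and write $V(t)\triangleq\mathcal V(\Omega,-t)$. For $d=1$ and $\Omega=[0,1]$, convexity gives
$$V(t)=R(t)=\sum_i(\log|\rho_i|-t)^+.$$
This agrees with the singular values found in [2], [3].

Now take $\Omega=[0,1]^2$ and $G=(1-\rho z_1^{-1})(1-\rho z_2^{-1})$ with $\log\rho=1$. Then $R(\mu)=(1-\mu_1)^++(1-\mu_2)^+$. Let $t\le2$ and $r=1-t/2$. Clipping $\xi_1+\xi_2$ to $[r,2-r]$ and subtracting $2-r$ gives an admissible function of cost $2r^2$. Conversely, on the strip $S=\{\xi\in\Omega:|\xi_1-\xi_2|\le r\}$, every admissible $\phi$ satisfies
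$$\int_\Omega R(\nabla\phi)\ge\int_S(2-\partial_1\phi-\partial_2\phi)\ge2(2r-r^2)-2rt=2r^2.$$
Thus $V(t)=(2-t)^2/2$.

The error-free matrix $\mathbf G_n$ is the Kronecker square of a bidiagonal matrix. That matrix has one singular value of order $e^{-n}$, and the others lie in $[\rho-1,\rho+1]$. By Lemma 1 below, the error-free gain tends to $2(1-t)^+$.

At $t=1$ the exact filter therefore has limiting gain $0$. By Theorem 1, random tap errors of size $e^{-\sqrt n}$ raise it to $1/2$.

### B. Reduction to a Sum of Minors

The gain does not depend, to leading order, on the distributions in Assumption 2. Define
$$\mathcal D_n\triangleq\tfrac12\log\det(\mathbf M_n\mathbf M_n^T+\mathbf E_n\mathbf E_n^T),\qquad\mathbf F_n\triangleq\mathbf M_n^{-1}\mathbf E_n.$$

**Lemma 1.** Suppose that $\|\mathbf E_n\|\to0$ or that $\operatorname{rank}\mathbf E_n=o(N)$. Then for each $\delta>0$ only $o(N)$ singular values of $\mathbf F_n$ exceed $\delta$, and
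$$h(\mathbf y)-h(\mathbf u)=\mathcal D_n+o(N)=\sum_i\log^+s_i(\mathbf F_n)+o(N).$$

This holds along every sequence of tap errors, and hence uniformly in them.

Let $\boldsymbol\Sigma=\operatorname{diag}(\sigma_x)$, $\mathbf W=\operatorname{diag}(e^{w_x})$ and $\tilde{\mathbf M}=\mathbf W^{-1}\mathbf M\mathbf W$. The Cauchy–Binet formula gives
$$\det(\mathbf M\mathbf M^T+\boldsymbol\Sigma^2)=\sum_{|A|=|B|}\sigma_A^2(\det\mathbf M_{A^c,B^c})^2=\sum_{|A|=|B|}\sigma_A^2e^{2w(B)-2w(A)}(\det\tilde{\mathbf M}_{A^c,B^c})^2.\tag{5}$$
The prefactors on the right are at most one when $\log\sigma_x\le w_x\le0$. These are the two obstacles in (2). If $w_x=n\phi(x/n)$, then $\tilde{\mathbf M}$ acts locally as a filter with response $G(e^{\nabla\phi+j\omega})$, whose Shannon gain is $R(\nabla\phi)$. Thus (2) selects the best change of units across the window.

## IV. Entropy Gain due to External Disturbances

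Three lemmas lead to the main theorem. The first makes the preceding argument precise.

**Lemma 2.** Let $\phi\le0$ be Lipschitz and $\mathbf E_n=\operatorname{diag}(\sigma_x)$. Suppose the ratios $\sigma_xe^{-n\phi(x/n)}$ are bounded, and tend to zero uniformly outside a set of $o(N)$ sites. Then $\limsup n^{-d}\mathcal D_n\le\int_\Omega R(\nabla\phi)$.

The second shows that, after averaging over diagonal errors, changes of units are essentially the only obstruction to a large determinant.

**Lemma 3.** Let $\mathbf M$ be any invertible real $N\times N$ matrix. Let $0<\sigma_x\le1$ and $m\le N/2$. Let $\boldsymbol\Xi$ be diagonal, with independent centred entries of variance $v\in(0,1]$. Then
$$\begin{aligned}&\tfrac12\log\mathbb E\det\big((\mathbf M+\boldsymbol\Xi)(\mathbf M+\boldsymbol\Xi)^T+\boldsymbol\Sigma^2\big)\\&\quad\ge\min_{\log\sigma\le w\le0}\ \max_{|A|=|B|\le m}\big\{\log|\det\mathbf M_{A^c,B^c}|+w(A)-w(B)\big\}-\tfrac m2\log\tfrac1v-NH(m/N).\end{aligned}$$

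The third is a lower bound away from the boundaries. Here $\Omega$ may be any compact set with nonempty interior.

**Lemma 4.** Let Assumption 3 hold. Let $K\subseteq\Omega$ be compact and $\ell:K\to(-\infty,0]$ continuous. Let $\mathbf E_n=\operatorname{diag}(\sigma_x)$ with $0\le\sigma_x\le1$, where $n^{-1}\log\sigma_x-\ell(x/n)\to0$ uniformly for $x/n\in\operatorname{int}K$. Then, for all compact $\Omega'\subset\operatorname{int}\Omega$ and $K'\subset\operatorname{int}K$ and all $\delta>0$,
$$\liminf_nn^{-d}\,\mathbb E\mathcal D_n\ge\mathcal V'\triangleq\inf\Big\{\int_{\Omega'}R(\nabla\phi):\ \phi\in C^\infty(\mathbb R^d),\ -T\le\phi\le0,\ \phi\ge\ell-\delta\text{ on }K'\Big\}.$$

### A. Disturbances with a Given Location and Amplitude

**Theorem 1.** Let $K\subseteq\Omega$ be compact and $\ell:K\to(-\infty,0]$ continuous. Let $\mathbf E_n=\operatorname{diag}(\sigma_x)$, where $\sigma_x=0$ outside $nK$ and
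$$\max_x\sigma_x\to0,\qquad\max_{x\in nK\cap\mathbb Z^d}\big|n^{-1}\log\sigma_x-\ell(x/n)\big|\to0.$$

(a) Uniformly in the tap errors, and in particular for the error-free filter, $\limsup_n\mathcal G_n\le\mathcal V(K,\ell)$.

(b) If $K$ is regular and Assumption 3 holds, then $\mathbb E\,|\mathcal G_n-\mathcal V(K,\ell)|\to0$.

*Proof.* By Lemma 1 it suffices to study $n^{-d}\mathcal D_n$.

(a) Let $\phi$ be admissible and put $\phi_\delta=\min(\phi+\delta,0)$. For large $n$, each ratio $\sigma_xe^{-n\phi_\delta(x/n)}$ either equals $\sigma_x$ or is at most $e^{-\delta n/2}$. Lemma 2 therefore applies to $\phi_\delta$. Let $\delta\to0$, using Lemma 7(a) of the appendix.

(b) Apply Lemma 4 with $\Omega'=\Phi_i(\Omega)$, $K'=\Phi_i(K)$ and $\delta=1/i$. Since $\ell\circ\Phi_i\to\ell$ uniformly on $K$, Lemma 7(b) gives $\liminf\mathbb E\mathcal G_n\ge\mathcal V(K,\ell)$. Together with the uniform bound (a), this gives convergence in mean. ∎

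**Remark 1.** The sequence $\epsilon_n$ may decay arbitrarily slowly. A diagonal argument therefore covers a fixed tolerance $\epsilon$: the quantity $\limsup_n\mathbb E|\mathcal G_n-\mathcal V|$ tends to zero as $\epsilon\to0$.

We next determine when $\mathcal V$ equals Shannon's value. Suppose $R$ is differentiable at $0$, and put
$$b\triangleq-\nabla R(0),\qquad\partial_-\Omega\triangleq\{\xi\in\partial\Omega:b\cdot\nu(\xi)<0\},\qquad\kappa^*\triangleq\int_{\partial_-\Omega}|b\cdot\nu|.$$
If $G$ has no zeros on the unit torus, $b$ is its average group delay. For $d=1$ it is then the number of zeros outside the unit circle.

**Corollary 1.** Let $R$ be differentiable at $0$ and let $K$ be compact. Then $\mathcal V(K,0)=|\Omega|R(0)$ if and only if $K$ contains $\partial_-\Omega$ up to a set of surface measure zero.

*Proof.* The choice $\phi=0$ shows that $\mathcal V(K,0)\le|\Omega|R(0)$. Convexity and the divergence theorem give
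$$\int_\Omega R(\nabla\phi)\ge|\Omega|R(0)-\int_{\partial\Omega}\phi\;b\cdot\nu,\tag{6}$$
which proves sufficiency.

For necessity, take a compact $Z\subset\partial_-\Omega\setminus K$ of positive surface measure. Let $\phi=-(1-\operatorname{dist}(\cdot,Z)/\eta)^+$. For small $\eta$, this function vanishes on $K$ and the boundary integral in (6) is close to $\int_Z|b\cdot\nu|>0$. For $t\phi$, (6) holds with equality up to $o(t)$. Hence $\mathcal V(K,0)<|\Omega|R(0)$. ∎

### B. Disturbances with a Given Dimension

The next theorem is a multidimensional counterpart of the Hashimoto–Arimoto lemma [3] and of [2, Theorem 2]. Let $d_{n,1}\le\dots\le d_{n,N}$ be the singular values of $\mathbf M_n$.

**Theorem 2.** Let Assumption 3 hold. The following limits hold in probability.

(a) For $t>0$, $n^{-d}\sum_i\log^+(e^{-nt}/d_{n,i})\to V(t)$. Wherever the convex function $V$ is differentiable,
$$n^{1-d}\,\#\{i:d_{n,i}<e^{-nt}\}\to-V'(t).$$

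(b) Let $\mathbf E_n$ range over the matrices with $m_n$ orthonormal columns and all other columns zero, where $m_n/n^{d-1}\to\kappa<\infty$. Then
$$\sup_{\mathbf E_n}\mathcal G_n\to\inf_{t>0}\{V(t)+\kappa t\}.$$
If $R$ is differentiable at $0$, this limit equals $|\Omega|R(0)$ if and only if $\kappa\ge\kappa^*$.

*Proof.* The first limit follows from Lemma 1 and Theorem 1 with $K=\Omega$ and $\ell=-t$. The sums are convex in $t$, so their one-sided derivatives converge wherever $V'$ exists. This proves (a).

By Lemma 1 and interlacing, $n^d\sup\mathcal G_n$ equals, up to $o(N)$,
$$\sum_{i\le m_n}\log^+\frac1{d_{n,i}}=\min_{t\ge0}\Big\{m_nnt+\sum_i\log^+\frac{e^{-nt}}{d_{n,i}}\Big\}.$$
The last sum is non-increasing in $t$, and by (4) it vanishes for $t\ge T$. Restricting $t$ to a finite grid in $(0,T]$ thus changes the normalized minimum by at most $\kappa+o(1)$ times the mesh. The limit now follows from (a).

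Finally, (6) gives $V(t)\ge|\Omega|R(0)-\kappa^*t$. The test functions of Corollary 1, with $Z$ exhausting $\partial_-\Omega$, show that this bound is exact to first order as $t\downarrow0$. ∎

## V. Entropy Gain due to a Random Initial State

In several dimensions the initial state lies along the boundary of the window, and it can be random on only part of it. Let $K$ be compact and disjoint from $\operatorname{int}\Omega$, and put $\Gamma\triangleq K\cap\Omega$. Outside the window, let the filter input equal $\mathbf s$ on $nK$ and zero elsewhere. Then $\mathbf E_n$ has entry $g_k+e_{x,k}$ at $(x,x-k)$ whenever $x\in\Lambda_n$ and $x-k\in nK\setminus\Lambda_n$.

**Theorem 3.** In this setting:

(a) Uniformly in the tap errors, $\limsup_n\mathcal G_n\le\mathcal V(\Gamma,0)$.

(b) If $K$ is regular and Assumption 3 holds, then $\mathbb E\,|\mathcal G_n-\mathcal V(\Gamma,0)|\to0$.

*Proof.* The nonzero rows of $\mathbf E_n$ correspond to $O(n^{d-1})$ sites, all within distance $o(n)$ of $n\Gamma$. Hence Lemma 1 applies.

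(a) We have $\mathbf E_n\mathbf E_n^T\preceq\boldsymbol\Sigma^2$, where $\sigma_x=C$ on those sites and $\sigma_x=0$ elsewhere. For admissible $\phi$, the function $\min(\phi+\delta,0)$ vanishes near $\Gamma$. Lemmas 2 and 7(a) give the bound.

(b) Let $\hat{\mathbf M}$ be the filter matrix on the larger window $n(\Omega\cup K)$, with independent errors as in Assumption 3 in the new rows. Let $\hat{\boldsymbol\Sigma}$ equal $1/n$ on the new sites and $0$ on $\Lambda_n$. Put $\hat{\mathcal D}_n=\frac12\log\det(\hat{\mathbf M}\hat{\mathbf M}^T+\hat{\boldsymbol\Sigma}^2)$.

The principal block of this matrix on $\Lambda_n$ is $\mathbf M_n\mathbf M_n^T+\mathbf E_n\mathbf E_n^T$. Apply Lemma 5 to the complementary block with $f=\log(\cdot+\tau)$, and let $\tau\downarrow0$. Fischer's inequality then gives
$$\hat{\mathcal D}_n\le\mathcal D_n+n^d\big(|K|R(0)+o(1)\big).$$

Let $Z\subset\operatorname{int}K$ be a finite union of non-overlapping closed cubes. It is disjoint from $\Phi_i(\Omega)$ for large $i$. Apply Lemma 4 to the larger window with
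$$\ell=0,\qquad\Omega'=\Phi_i(\Omega)\cup Z,\qquad K'=\Phi_i(\Gamma)\cup Z,\qquad\delta=1/i.$$
On $Z$ each competing function lies in $[-1/i,0]$, so Jensen's inequality gives $\int_ZR(\nabla\phi)\ge|Z|R(0)-O(1/i)$. By Lemma 7(b),
$$\liminf n^{-d}\,\mathbb E\hat{\mathcal D}_n\ge\mathcal V(\Gamma,0)+|Z|R(0).$$
Let $|Z|\to|K|$ and combine with (a). ∎

Under the hypotheses of part (b) and Corollary 1, Shannon's formula therefore holds exactly when the state is random along almost all of $\partial_-\Omega$.

## VI. Entropy Gain without Tap Errors

The errors are unnecessary when the relevant minors involve no cancellation.

**Theorem 4.** Let $d=2$ and let $\Omega$ be an axis-parallel rectangle. Let
$$G=1+g_{10}z_1^{-1}+g_{01}z_2^{-1}+g_{11}z_1^{-1}z_2^{-1},\qquad g_{10}\,g_{01}\,g_{11}\le0,$$
with at least two of the three coefficients nonzero. Then the conclusions of Theorem 2, and of Theorem 3(b) for regular $K$, hold for the error-free filter, with ordinary limits.

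The example in Section III-A has $g_{10}g_{01}g_{11}>0$, so the sign condition cannot be omitted.

*Proof.* Let $\mathbf M$ be $\mathbf G_n$ with errors of size at most $e^{-\sqrt n}$ in the leading tap only. Let $\mathbf F$ be $e^{-nt}\mathbf M^{-1}$ for Theorem 2, and $\mathbf M^{-1}\mathbf E_n$ for Theorem 3. It suffices to show that these errors change $\sum_i\log^+s_i(\mathbf F)$ by $o(n^2)$.

*Reduction to the boundary.* Let $\mathbf P_-$ project on the left and bottom edges of $\Lambda_n$, and $\mathbf P_+$ on the right and top edges. If $\mathbf P_+\mathbf v=0$, then $\mathbf G_n\mathbf v$ is the full convolution of $\mathbf v$ with the taps. Lemma 6(a) therefore gives, for all $\mathbf v$,
$$\|\mathbf v\|\le n^C\big(\|\mathbf M\mathbf v\|+\|\mathbf P_+\mathbf v\|\big).$$
The same holds with $\mathbf M^T$ and $\mathbf P_-$.

Put $\mathbf F'=e^{-nt}\mathbf P_+\mathbf M^{-1}\mathbf P_-$ in the first case and $\mathbf F'=\mathbf P_+\mathbf M^{-1}\mathbf E_n$ in the second. The Courant–Fischer theorem gives
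$$s_i(\mathbf F')\le s_i(\mathbf F)\le n^C\big(\gamma+s_i(\mathbf F')\big),$$
with $\gamma=e^{-nt}$ and $\gamma=1$, respectively. The matrix $\mathbf F'$ has rank $O(n)$, and so does $\mathbf F$ in the second case. Hence
$$\sum_i\log^+s_i(\mathbf F)=\tfrac12\log\det(\mathbf I+\mathbf F'\mathbf F'^T)+O(n\log n).$$

The last determinant is the sum of the squared minors of $\mathbf F'$. By Jacobi's identity, each nonzero minor is $(\det\mathbf M)^{-1}$ times a determinant of one of two kinds, up to a sign and a fixed power of $e^{-nt}$:

- that of $\mathbf M$ with some left or bottom rows and some right or top columns deleted;
- that of $\mathbf M$ with some right or top columns replaced by nonzero columns of $\mathbf E_n$.

*Absence of cancellation.* Place column $x$ at the point $x$ and row $x$ at the point $x-(\frac12,\frac12)$. The taps become the edges of a square lattice, and their product around each face has the sign of $g_{10}g_{01}g_{11}$. Both kinds of determinant correspond to induced subgraphs without holes, since every absent vertex is joined to infinity through absent vertices.

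Kasteleyn's theorem [15] states that if such a graph has a negative product around every face, then all nonzero terms of its determinant have the same sign. The case of a zero tap follows by continuity. The errors therefore multiply each of these determinants, and $\det\mathbf M$, by a factor between $(1-e^{-\sqrt n})^N$ and $(1+e^{-\sqrt n})^N$. Both bounds tend to one. ∎

## VII. Some Implications

### A. Rate-Distortion Function for Non-Stationary Fields

Let $\mathbf s$ be i.i.d. standard Gaussian. Consider the autoregressive field $\mathbf x=\mathbf M_n^{-1}\mathbf E_n\mathbf s$, driven by a weak disturbance as in Theorem 1 or by a boundary state as in Theorem 3. Let $\mathcal R_n(D)$ be the least mutual information needed to reproduce $\mathbf x$ with total mean-square error at most $ND$.

**Corollary 2.** For every fixed $D>0$, $n^{-d}\mathcal R_n(D)-\mathcal G_n\to0$ uniformly in the tap errors. Thus, whenever Theorem 1, 3 or 4 gives a limit for $\mathcal G_n$, the normalized rate has the same limit for every $D$.

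*Proof.* Write $f_i=s_i(\mathbf F_n)$. Reverse water-filling gives $\mathcal R_n(D)=\sum_i\frac12\log^+(f_i^2/\theta)$, where $\theta\ge D$ and $\sum_i\min(f_i^2,\theta)\le ND$. By Lemma 1, only $m=o(N)$ indices have $f_i^2>\min(1,D)$. The other indices contribute neither to this sum nor to $\sum_i\log^+f_i$. By concavity of the logarithm, the two sums differ by $O(m+m\log(N/m))=o(N)$. ∎

### B. Networked Control

Consider a chain of $n$ subsystems, indexed by $i$, that starts at rest and runs for $n$ steps:
$$\mathrm x(m,i)=\alpha\,\mathrm x(m-1,i)+\beta\,\mathrm x(m-1,i-1)+\mathrm c(m,i)+e^{-nt}\,\mathrm s(m,i).$$
Here $\mathrm x(m,0)=0$, $0<\alpha<1<\alpha+\beta$, and $\mathbf s$ is i.i.d. standard Gaussian. The control $\mathbf c$ is determined by messages that together take at most $e^{B_n}$ values.

The only eigenvalue of the finite chain is $\alpha$, so bounds based on unstable poles, such as those in [4], give zero. However, $\mathbf x=e^{-nt}\mathbf G_n^{-1}\mathbf s+\mathbf G_n^{-1}\mathbf c$ with $G=1-\alpha z_1^{-1}-\beta z_1^{-1}z_2^{-1}$. A controller achieving $\mathbb E\|\mathbf x\|^2\le n^2D$ thus reproduces the uncontrolled field by $-\mathbf G_n^{-1}\mathbf c$. Theorem 4 and Corollary 2 give, with no tap errors,
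$$\liminf_nB_n/n^2\ge V(t).$$
This bound is positive for small $t$. Indeed, $V(t)\ge R(0)-Ct$ by Lemma 7(a), and $R(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\log^+|\alpha+\beta e^{-j\omega}|\,d\omega>0$.

## VIII. Conclusions

For causal finite-impulse-response filters with small random tap errors, the entropy gain due to a weak disturbance on a regular region is the value of an obstacle problem for the Ronkin function. Shannon's formula corresponds to obstacles that coincide, and the Jacobian formula to the absence of a lower obstacle. The same problem describes partly random initial states and the exponentially small singular values. When $R$ is differentiable at zero, the vector $-\nabla R(0)$ takes over the role of the number of non-minimum-phase zeros.

For error-free filters the formula is an upper bound. It is attained in the cases covered by Theorem 4 and is strict for some separable filters. The exact gain of a general error-free filter is not determined here.

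## Appendix

### A. Proofs of Results Stated in the Previous Sections

**Proof of Lemma 1.** By Lemma 5 with $\phi=0$, the singular values of $\mathbf M_n$ are asymptotically distributed as $|G(e^{j\omega})|$, which vanishes only on a null set. This proves the first claim when $\|\mathbf E_n\|\to0$. The low-rank case is immediate.

Next, $\log|\det\mathbf M_n|=\sum_x\log(1+e_{x,0})=o(N)$, and $0\le\frac12\log(1+f^2)-\log^+f\le\min(f^2,1)$. Hence $\mathcal D_n=\sum_i\log^+s_i(\mathbf F_n)+o(N)$.

Write $\mathbf F=\mathbf F_n$ and define
$$\mathbf v=(\mathbf I+\mathbf F\mathbf F^T)^{-1/2}(\mathbf u+\mathbf F\mathbf s),\qquad\mathbf v'=(\mathbf I+\mathbf F^T\mathbf F)^{-1/2}(\mathbf s-\mathbf F^T\mathbf u).$$
Then $h(\mathbf y)=\mathcal D_n+h(\mathbf v)$. The map $(\mathbf u,\mathbf s)\mapsto(\mathbf v,\mathbf v')$ is orthogonal, and consists of plane rotations by the angles $\arctan s_i(\mathbf F)$. In particular, $h(\mathbf v)+h(\mathbf v')\ge h(\mathbf u)+h(\mathbf s)$. It therefore suffices to prove $h(\mathbf v)\le h(\mathbf u)+o(N)$ and $h(\mathbf v')\le h(\mathbf s)+o(N)$. The two proofs are the same.

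Let $\boldsymbol\Delta=\mathbf v-\mathbf u$. All but $o(N)$ of the angles are $o(1)$. Hence $\operatorname{Cov}\boldsymbol\Delta$ is dominated by a matrix of rank $o(N)$ and trace $O(N)$ plus a matrix of trace $o(N)$, both positive semidefinite. It follows that $\log\det(\mathbf I+\operatorname{Cov}\boldsymbol\Delta/\tau')=o(N)$ for every $\tau'>0$.

Let $\mathbf n,\mathbf n'$ be independent white Gaussian vectors with variances $\tau,\tau'$. By data processing,
$$\begin{aligned}h(\mathbf v)\le h(\mathbf v+\mathbf n+\mathbf n')&\le I(\mathbf u;\mathbf u+\mathbf n)+I(\boldsymbol\Delta;\boldsymbol\Delta+\mathbf n')+h(\mathbf n+\mathbf n')\\&\le h(\mathbf u+\mathbf n)+\tfrac N2\log(1+\tau'/\tau)+o(N).\end{aligned}$$
The entropy per site of a stationary field on $\Lambda_n$ tends to its entropy rate, which is the infimum of the entropy per site over cubes. On each fixed cube, $h(\mathbf u+\mathbf n)\downarrow h(\mathbf u)$ as $\tau\downarrow0$, by lower semicontinuity of relative entropy. Exchanging the two infima shows that the rates converge too. Now let $n\to\infty$, $\tau'\to0$ and $\tau\to0$, in that order. ∎

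**Proof of Lemma 2.** Take $w_x=n\phi(x/n)\le0$ in (5). For each fixed $\tau>0$,
$$e^{2\mathcal D_n}\le\det(\tilde{\mathbf M}\tilde{\mathbf M}^T+\boldsymbol\Sigma^2\mathbf W^{-2})\le e^{o(N)}\det(\tilde{\mathbf M}\tilde{\mathbf M}^T+\tau\mathbf I).$$
Apply Lemma 5 and let $\tau\downarrow0$, using monotone convergence. ∎

**Proof of Lemma 3.** Call a real polynomial *stable* if it has no zero with all variables in the open upper half-plane. The polynomial
$$P(X,Y)=\det\big(\operatorname{diag}(X)+\mathbf M\operatorname{diag}(Y)\mathbf M^T\big)=\sum_{|A|=|B|}(\det\mathbf M_{A^c,B^c})^2\prod_{x\in A}X_x\prod_{x\notin B}Y_x$$
is stable, because at such points the matrix has positive definite imaginary part. It is affine in each variable.

*Step 1: an expression for the expectation.* Define $\mathcal L_x$ by
$$\mathcal L_x(a_0+a_1X_x+a_2Y_x+a_3X_xY_x)=a_0+(\sigma_x^2+v)a_1+a_2+\sigma_x^2a_3.$$
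Expand each minor of $\mathbf M+\boldsymbol\Xi$ in (5) in the entries of $\boldsymbol\Xi$. Distinct monomials are orthogonal. In the expected determinant, $(\det\mathbf M_{A^c,B^c})^2$ therefore receives a factor $\sigma_x^2+v$ for each $x\in A\cap B$, and a factor $\sigma_x^2$ for each $x\in A\setminus B$. Thus the expected determinant equals $(\prod_x\mathcal L_x)P$.

*Step 2: stability is preserved.* The operator $\mathcal L_x$ applies $1+v\partial_{X_x}+\partial_{Y_x}$ and then sets $(X_x,Y_x)=(\sigma_x^2,0)$.

Start at a point with all variables in the upper half-plane. Restrict a stable polynomial to the line through it with direction $(v,1)$ in $(X_x,Y_x)$. The restriction $f$ has all its roots in the open lower half-plane. So either $f$ is a nonzero constant or $f'(0)/f(0)$ is not real. In both cases $f(0)+f'(0)\ne0$, and the differential operator preserves stability.

By Hurwitz's theorem, substituting real values gives a stable polynomial or zero. Also, $\mathcal L_x$ maps nonzero polynomials with nonnegative coefficients to polynomials of the same kind. Hence all partial products $\mathcal L_{x_1}\cdots\mathcal L_{x_r}P$ are stable.

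*Step 3: one site.* Fix positive values of the other remaining variables, which leaves $Q=a_0+a_1X+a_2Y+a_3XY$ with $a_i\ge0$. Stability forces $a_0a_3\le a_1a_2$. Otherwise the solution $Y$ of $Q=0$ would lie in the upper half-plane whenever $X$ does. We claim that, for $p,q\in[0,1]$,
$$\inf_{X,Y>0}\frac Q{X^pY^{1-q}}\le e^{H(p)+H(q)}\,v^{-\min(p,q)}\,\sigma_x^{-2(p-q)^+}\,\mathcal L_xQ.\tag{7}$$
Increasing the coefficients slightly while keeping $a_0a_3\le a_1a_2$, we may assume they are all positive. We use the identity $\inf_{X>0}(\alpha+\beta X)X^{-p}=e^{H(p)}\alpha^{1-p}\beta^p$.

- If $q\ge p$, the bound $Q\le(a_0+a_1X)(a_0+a_2Y)/a_0$ shows that the infimum is at most $e^{H(p)+H(q)}a_0^{q-p}a_1^pa_2^{1-q}$.
- If $p\ge q$, the bound $Q\le(a_2+a_3X)(a_1+a_3Y)/a_3$ shows that it is at most $e^{H(p)+H(q)}a_3^{p-q}a_1^qa_2^{1-p}$.

Each of $a_0$, $va_1$, $a_2$ and $\sigma_x^2a_3$ is at most $\mathcal L_xQ$. This proves (7).

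*Step 4: minimax.* Let $(A,B)$ have any distribution on the pairs with $|A|=|B|\le m$ and nonzero minor. Put $p_x=\Pr(x\in A)$ and $q_x=\Pr(x\in B)$. At positive arguments $P$ is at least each of its terms, so
$$\log\inf_{X,Y>0}\frac{P}{\prod_xX_x^{p_x}Y_x^{1-q_x}}\ge2\,\mathbb E\log|\det\mathbf M_{A^c,B^c}|.$$
Apply (7) at each site in turn. We have $\sum_xp_x=\sum_xq_x\le m$, and $H$ is concave. Hence
$$\tfrac12\log\Big(\prod_x\mathcal L_x\Big)P\ge\mathbb E\log|\det\mathbf M_{A^c,B^c}|+\sum_x(p_x-q_x)^+\log\sigma_x-\tfrac m2\log\tfrac1v-NH(m/N).$$
The sum over $x$ equals $\min_{\log\sigma\le w\le0}\mathbb E[w(A)-w(B)]$. Maximize over the distribution of $(A,B)$ and apply von Neumann's minimax theorem. ∎

**Proof of Lemma 4.** Condition on the errors in the non-leading taps. By (4), replacing $\sigma_x$ with $\max(\sigma_x,e^{-Tn})$ changes $\mathcal D_n$ by $o(1)$, and we make this replacement.

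Put $\lambda_n=\log(1/\epsilon_n)$ and $L=\lceil\min(\lambda_n^2,\sqrt{n\lambda_n})\rceil$. Then $\lambda_n=o(L)$, $L=o(n)$, and $\epsilon_nL^C\to0$ for every $C$.

*Step 1: a large minor for each $w$.* Fix any tap errors and any $w$ with $\log\sigma\le w\le0$, extended by zero outside the window. All estimates below are uniform in these choices.

Let $\zeta$ have a smooth density supported in the ball of radius $\eta$, and define
$$\phi(\xi)=n^{-1}\,\mathbb E\,w_{\lfloor n(\xi+\zeta)\rfloor}.$$
This function is smooth and takes values in $[-T,0]$. Its first and second derivatives are bounded independently of $n$ and $w$. Fix $\eta$ so small that the $3\eta$-neighbourhoods of $\Omega'$ and $K'$ lie in $\Omega$ and $K$, and that $\ell$ varies by less than $\delta/2$ over distances up to $2\eta$. For large $n$, $\phi$ is then admissible in the definition of $\mathcal V'$.

Tile space by lattice cubes of side $L$, and keep the cubes $Q$ that meet $n\Omega'$. Let $\mu_Q$ be the value of $\nabla\phi$ at a point of $Q/n$. Lemma 6(b), applied with $\mu_Q$, gives rows $I_Q$ and columns $J_Q$ inside $Q$. Put $m_Q=\sum_{x\in I_Q}x-\sum_{x\in J_Q}x$.

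Translate this whole arrangement by the random vector $r=\lfloor n\zeta\rfloor$, which keeps it in the window. Set
$$A=\bigcup_Q(Q\setminus I_Q)+r,\qquad B=\bigcup_Q(Q\setminus J_Q)+r.$$
Then $|A|=|B|\le m$ for some $m=O(N/L)$.

The columns $J_Q+r$ have nonzero entries only in the rows $Q+r$, so $\mathbf M_{A^c,B^c}$ is block triangular. Its block on the sites outside the cubes is itself triangular, with diagonal entries $1+e_{x,0}$. After conjugation by $e^{\mu_Q\cdot x}$, the block of $Q$ differs from $\mathbf G^{\mu_Q}_{I_Q,J_Q}$ by $O(\epsilon_n)$ in norm. The singular values of the latter are at least $L^{-C}$, so each changes by a factor $1+o(1)$. Thus, for every $r$,
$$\log|\det\mathbf M_{A^c,B^c}|\ge\sum_Q\big(L^dR(\mu_Q)+\mu_Q\cdot m_Q\big)-o(N).$$

On the other hand, $\mathbb E\,w_{x+r}=n\phi(x/n)$. A nonzero term of $\det\mathbf G^{\mu_Q}_{I_Q,J_Q}$ pairs each column $x$ with a row $x+k$, where $k\in\mathcal S$. Taylor's formula along these pairs gives
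$$\mathbb E[w(A)-w(B)]=\sum_Q\Big(\sum_{x\in J_Q}n\phi(x/n)-\sum_{x\in I_Q}n\phi(x/n)\Big)=-\sum_Q\mu_Q\cdot m_Q+O(NL/n).$$
Add the last two displays. Since $R\ge0$ and the cubes cover $n\Omega'$, some value of $r$ satisfies
$$\log|\det\mathbf M_{A^c,B^c}|+w(A)-w(B)\ge n^d\mathcal V'-o(N).\tag{8}$$

*Step 2: a few changes make the determinant large.* Write $\theta_x=e_{x,0}/\epsilon_n$ and $F(\theta)=2\mathcal D_n$. Fix any $\theta\in[-1,1]^N$. Let each diagonal entry of $\boldsymbol\Xi$ equal $\pm\epsilon_n$ with probability $\epsilon_n/2$ each, and $0$ otherwise. Then $v=\epsilon_n^3$, and both penalty terms in Lemma 3 are $o(N)$. By (8), the expected determinant is at least $e^{2n^d\mathcal V'-o(N)}$.

Fix $\beta\in(0,\frac12)$. The determinant never exceeds $e^{CN}$. The probability that $\boldsymbol\Xi$ has more than $\beta N$ nonzero entries is at most $2^N\epsilon_n^{\beta N}$, so that event contributes negligibly. Hence some $\theta'\in[-2,2]^N$, differing from $\theta$ on a set $U$ with $|U|\le\beta N$, satisfies
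$$F(\theta')\ge2n^d\mathcal V'-o(N).\tag{9}$$

*Step 3: from a few changes to typical errors.* The function $e^F$ is a positive polynomial of degree at most two in each variable. Let $f$ be any such polynomial in one variable, and let $\vartheta$ be uniform on $[-1,1]$. Factoring $f$ into linear factors shows that, for an absolute constant $c_0$,
$$\sup_{[-2,2]}\log f\le\mathbb E\log f(\vartheta)+c_0,\qquad\operatorname{Var}\log f(\vartheta)\le c_0.\tag{10}$$
Let $F_U$ be the average of $F$ over the coordinates in $U$. Applying the first bound in (10) to one coordinate at a time, we get from (9) that, for every $\theta$,
$$\max_{|U|\le\beta N}F_U(\theta)\ge2n^d\mathcal V'-c_0\beta N-o(N).\tag{11}$$

By (10), the Doob martingale differences of $F$ are at most $c_0$ and have conditional variances at most $c_0$. Hence $\mathbb Ee^{\gamma(F-\mathbb EF)}\le e^{C\gamma^2N}$ for $0\le\gamma\le1$. By Jensen's inequality, each $F_U$ obeys the same bound.

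There are at most $e^{NH(\beta)}$ sets $U$. Exponentiate (11), bound the maximum by the sum, and take expectations. This gives
$$\mathbb EF\ge2n^d\mathcal V'-N\big(c_0\beta+C\gamma+H(\beta)/\gamma\big)-o(N).$$
Take $\gamma=\sqrt{H(\beta)}$ and let $\beta\to0$. ∎

### B. Technical Lemmas

The first lemma is a standard Szegő-type limit.

**Lemma 5.** Let $\phi$ be Lipschitz, $w_x=n\phi(x/n)$ and $\tilde{\mathbf M}=\mathbf W^{-1}\mathbf M_n\mathbf W$. For every continuous $f$ on $[0,\infty)$,
$$n^{-d}\operatorname{tr}f(\tilde{\mathbf M}\tilde{\mathbf M}^T)\to\int_\Omega\int_{[-\pi,\pi]^d}f\big(|G(e^{\nabla\phi(\xi)+j\omega})|^2\big)\frac{d\omega}{(2\pi)^d}\,d\xi.$$
The analogous limit holds for the principal submatrix on $nZ$, for any subset $Z$ of a compact window such that $\partial Z$ has measure zero.

*Proof.* The norms are bounded, so we may take $f$ to be a polynomial. The diagonal entry at $\lfloor n\xi\rfloor$ then involves finitely many nearby entries of $\tilde{\mathbf M}$. At every interior point $\xi$ where $\phi$ is differentiable, these entries tend to $g_ke^{-k\cdot\nabla\phi(\xi)}$. Rademacher's theorem and dominated convergence finish the proof. ∎

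**Lemma 6.** Let $\mathbf G^\mu$ be convolution on $\mathbb Z^d$ with the taps $g_ke^{-k\cdot\mu}$. The following hold uniformly in $\mu$.

(a) If $\mathbf v$ is supported on at most $m$ sites, where $m\ge2$, then $\|\mathbf G^\mu\mathbf v\|\ge m^{-C}\|\mathbf v\|$.

(b) Let $Q$ be a lattice cube of large side $L$, and let $J=\{x\in Q:x+\mathcal S\subset Q\}$. There is $I\subset Q$ with $|I|=|J|$ such that all singular values of $\mathbf G^\mu_{I,J}$ are at least $L^{-C}$, and
$$\log|\det\mathbf G^\mu_{I,J}|\ge|J|R(\mu)-CL^{d-1}\log L.$$

*Proof.* (a) Along each circle $\omega+t\nu_0$, the response has the form $\prod_{i\le p}(1-\alpha_ie^{-jt})$, where $p=\max_{k\in\mathcal S}k\cdot\nu_0$. Whatever $\alpha_i$ is, the set of $t$ on which the $i$-th factor has modulus below $\tau$ has measure at most $C\tau$. Hence $\{\omega:|G(e^{\mu+j\omega})|<\tau^p\}$ has normalized measure at most $C\tau$. Choose $\tau=1/(2Cm)$. Since $|\hat{\mathbf v}|^2\le m\|\mathbf v\|^2$, this set carries at most half the energy of $\mathbf v$. Parseval's identity gives (a).

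(b) Let $\mathbf v_i$ be orthonormal eigenvectors of the Gram matrix of $\mathbf G^\mu_{Q,J}$. Its eigenvalues are the averages over $\omega$ of $|\hat{\mathbf v}_i|^2|G(e^{\mu+j\omega})|^2$, and $\sum_i|\hat{\mathbf v}_i|^2=|J|$. By Jensen's inequality, its log-determinant is at least $2|J|R(\mu)$.

The Cauchy–Binet expansion of this determinant has $e^{O(L^{d-1}\log L)}$ terms. A row set $I$ giving the largest term therefore satisfies the determinant bound. By Cramer's rule, every row of $\mathbf G^\mu_{Q,J}$ is a combination of the rows in $I$ with coefficients of modulus at most one. Thus $\|\mathbf G^\mu_{Q,J}\mathbf v\|\le L^d\|\mathbf G^\mu_{I,J}\mathbf v\|$, and (a) bounds the singular values. ∎

**Lemma 7.** (a) If $\phi\le0$ is Lipschitz and $\phi_\delta=\min(\phi+\delta,0)$, then
$$\int_\Omega R(\nabla\phi_\delta)\le\int_\Omega R(\nabla\phi)+C\delta,$$
with $C$ independent of $\phi$.

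(b) Let $\Phi_i$ be as in Definition 1 and let $\delta_i\to0$. Let $\phi_i$ be smooth, with $-T\le\phi_i\le0$ and $\phi_i\circ\Phi_i\ge\ell-\delta_i$ on $K\cap\Omega$. Then
$$\liminf_i\int_{\Phi_i(\Omega)}R(\nabla\phi_i)\ge\mathcal V(K,\ell).$$

*Proof.* (a) The function $\psi=(\phi+\delta)^+$ takes values in $[0,\delta]$. Let $a$ be a subgradient of $R$ at $0$. Almost everywhere,
$$R(\nabla\phi)-R(\nabla\phi_\delta)=R(\nabla\psi)-R(0)\ge a\cdot\nabla\psi.$$
By the divergence theorem, the integral of the right side is at least $-C\delta$.

(b) Put $\psi_i=\phi_i\circ\Phi_i$ and $S_i=\int_\Omega R(\nabla\psi_i)$. Part (a) gives $S_i\ge\mathcal V(K,\ell)-C\delta_i$. By (3) and the divergence theorem, $\int_\Omega|\nabla\psi_i|\le C(S_i+T+1)$. Since $R$ is Lipschitz and $D\Phi_i\to\mathbf I$ uniformly on $\Omega$, a change of variables gives
$$\int_{\Phi_i(\Omega)}R(\nabla\phi_i)\ge S_i-o(1)\int_\Omega(1+|\nabla\psi_i|)\ge(1-o(1))S_i-o(1).$$
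This proves (b). ∎
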